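\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}

\title{A Short Proof of Nonadaptive Robust Nonlinear Output Regulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of Wang, Guay,
and Braatz on global nonadaptive regulation of nonlinear output-feedback
systems of any relative degree. The exosystem is assumed to have simple
imaginary eigenvalues, the inverse dynamics to be input-to-state stable with a
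locally quadratic supply rate, and the steady-state input to be polynomial in
the exogenous signal, with no harmonic vanishing on a compact set of admissible
data. A Schur complement yields the output mapping of the internal model, so no
Sylvester equation is needed. One completion of squares replaces the induction
on the relative degree. A tangent-line inequality for the linear filters
replaces the composite Lyapunov function of the augmented inverse dynamics.
The result is a strict Lyapunov function with three terms and a single
condition on the gain. For a Duffing system the function is quadratic, and the
tracking error decays exponentially.
\end{abstract}

\section{Introduction}
The purpose of output regulation is to make a plant follow references and
cancel disturbances produced by an autonomous exosystem
\cite{IB,Huang}. For linear plants, a copy of the exosystem in the controller
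suffices \cite{FW}. A nonlinear plant creates further harmonics, and the
internal model must reproduce these as well.

When the frequencies are unknown, one option is to adapt the parameters of a
linear internal model \cite{SIM,LCH}. Another is the generic internal model of
\cite{MPI,MP}, a fixed stable filter followed by a static nonlinear mapping.
Hankel matrices were used to avoid adaptation in \cite{IMP}. An explicit mapping
of this type for polynomial steady-state inputs is given in \cite{WGCB}, which
extends earlier work of Xu cited there and treats relative degree one. Related
designs appear in \cite{WGB24,Lu}. For arbitrary relative degree, Wang, Guay,
and Braatz \cite[Theorem~3.1]{WGB} combine the generic internal model with an
input filter and backstepping, and obtain global regulation with a strict
Lyapunov function.

Their proof has several layers. The mapping is imported from \cite{WGCB}, where
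it rests on a generalized Sylvester equation and persistency of excitation. The
supply rate of the inverse dynamics is changed by the theorem of \cite{ST}. An
input-to-state Lyapunov function is then built for the inverse dynamics and the
filters together, and its supply rate is changed in turn. The coupling terms are
separated by bounding lemmas from \cite{Huang,CH}, and one further Lyapunov
function is differentiated at each backstepping stage.

The present article proves the theorem without invoking any of those results.
The steady state of the internal model consists of $2n$ consecutive power sums,
and the mapping only has to supply the next one, which a Schur complement does.
For stability, the argument runs in the direction opposite to \cite{WGB}. The
backstepping errors are driven by one scalar residual. Since the filter errors
obey a linear equation, a convex upper bound for the squared residual is itself
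a storage function for them. What is left involves only the plant, and is
absorbed by reweighting the Lyapunov function given in the hypotheses. The only
outside tools are the Lyapunov matrix equation and Barbalat's lemma.

Several devices are borrowed. The skew-symmetric form of the backstepping errors
and nonlinear damping are from \cite{KKK}. The two-case estimate in Step~3 is
the idea of Sontag and Teel \cite{ST}, carried out here in full, and
exponential dissipation inequalities of the kind used in Step~2 are studied in
\cite{PW}. The Vandermonde factorization of a Hankel matrix is classical in
Prony's method. It is used in \cite[Lemma~2]{WGB24}, after the Sylvester
equation, to prove invertibility; that paper also cuts off its mapping.

Section~\ref{sec:problem} sets up the problem and constructs the mapping.
Section~\ref{sec:main} proves the theorem, Section~\ref{sec:duffing} applies it
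to a Duffing system, and Section~\ref{sec:end} concludes.
Remarks~\ref{rem:data} and~\ref{rem:compare} record where the statement in
\cite{WGB} needs interpretation: the admissible data, the derivatives in the
control law, and a missing square.

\medskip\noindent\textbf{Notation:}
We write $\|\cdot\|$ for Euclidean and induced norms, $\col$ for stacking, and
$\imath$ for the imaginary unit. Transposition never includes conjugation.
The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of
$[0,\infty)$. For nonnegative functions on a common domain, $F\lesssim H$ means
that for each $R>0$ there is $c_R$ with $F\le c_RH$ wherever $H\le R$. This
relation is transitive, and it implies
\begin{equation}\label{eq:major}
F\le \ell(H)H\quad\text{for some continuous nondecreasing }\ell\ge1;
\end{equation}
indeed, take $\ell\ge c_j$ on $[j-1,j]$ for $j=1,2,\dots$.

\section{Problem Formulation and Assumptions}\label{sec:problem}
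The plant and the exosystem are
\begin{equation}\label{eq:plant}
\begin{aligned}
\dot z&=f(z,y,v,w), & \dot x&=A_cx+g(z,y,v,w)+B_cbu, & y&=C_cx=x_1,\\
\dot v&=S(\sigma)v, & e&=y-h(v,w).
\end{aligned}
\end{equation}
Here $z\in\R^{n_z}$, $x\in\R^r$, $u\in\R$, $A_cx=\col(x_2,\dots,x_r,0)$,
$B_c=\col(0,\dots,0,1)$, and $b>0$. As in the control law of \cite{WGB}, the
constant $b$ is available to the designer. The functions $f$, $g$, $h$ are
smooth, $S$ is continuous, and $w$, $\sigma$ are unknown constants.

Put $\mu=\col(v,w,\sigma)$. Let $\mathbb V$, $\mathbb W$, $\mathbb S$ be compact
sets, and let the admissible data $\mu(0)$ form a compact set
$\mathbb K\subset\mathbb V\times\mathbb W\times\mathbb S$, possibly the whole
product. Denote by $\mathbb D$ the set of all values $\mu(t)$ with $t\ge0$ and
$\mu(0)\in\mathbb K$.

\begin{prob}\label{prob}
Find a controller driven by $e$ under which, for every $\mu(0)\in\mathbb K$ and
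every initial state of the plant and controller, the solution is defined and
bounded on $[0,\infty)$ and $e(t)\to0$.
\end{prob}

The five assumptions below are those of \cite{WGB}.

\begin{ass}\label{a1}
For $\sigma\in\mathbb S$, the spectrum of $S(\sigma)$ is simple and lies on the
imaginary axis.
\end{ass}

The spectral projections of $S(\sigma)$ then vary continuously, so
$e^{S(\sigma)t}$ is bounded on $\mathbb S\times\R$. In particular, $\mathbb D$ is
bounded.

\begin{ass}\label{a2}
Some globally defined smooth $\bm z(\mu)$, vanishing at $v=0$, satisfies
$\frac{\partial\bm z}{\partial v}S(\sigma)v=f(\bm z,h(v,w),v,w)$ on $\mathbb D$.
\end{ass}

\begin{ass}[Minimum-phase condition]\label{a3}
Let $\bar z=z-\bm z(\mu)$. There are a continuous function $V(\bar z)$, functions
$\underline\alpha_z,\overline\alpha_z,\alpha_z\in\mathcal K_\infty$, and a smooth
positive definite function $\gamma$ such that, for $\mu\in\mathbb D$,
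\[
\underline\alpha_z(\|\bar z\|)\le V\le\overline\alpha_z(\|\bar z\|),\qquad
\dot V\le-\alpha_z(\|\bar z\|)+\gamma(e),\qquad
\limsup_{s\to0^+}\frac{\alpha_z^{-1}(s^2)}{s}<\infty .
\]
\end{ass}

If $V$ is not differentiable, derivatives of expressions containing $V$ are upper
right Dini derivatives along solutions. The last condition gives
$s^2\lesssim\alpha_z(s)$.

The steady states $\bm x$ and $\bm u$ of $x$ and $u$ are defined by
\[
\bm x_1=h,\qquad
\bm x_{i+1}=\frac{\partial\bm x_i}{\partial v}S(\sigma)v-g_i(\bm z,h,v,w)
\quad(1\le i\le r),\qquad \bm u=b^{-1}\bm x_{r+1},
\]
and $\bm x=\col(\bm x_1,\dots,\bm x_r)$. The controller contains the filter
\cite{JMHH,WGB}
\begin{equation}\label{eq:filter}
\dot{\hat x}=A\hat x+B_cu,\qquad A=A_c-\lambda C_c\ \text{Hurwitz},\qquad
\lambda=\col(\lambda_1,\dots,\lambda_r).
\end{equation}
Its only response to $\bm u$ that is bounded on $\R$ is
$\hat{\bm x}(\mu)=\int_0^\infty e^{As}B_c\bm u(e^{-S(\sigma)s}v,w,\sigma)\,ds$,
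which is continuous in $\mu$ by dominated convergence. We write the formulas for
$r\ge2$. They hold for $r=1$ on reading $u$ for $\hat x_2$, $\bm u$ for
$\hat{\bm x}_2$, and $0$ for $\bar x_2$ and $\epsilon_2$ below.

\begin{ass}\label{a4}
For fixed $w$ and $\sigma$, the function $\bm u$ is polynomial in $v$.
\end{ass}

By Assumptions~\ref{a1} and~\ref{a4}, $\bm u(\mu(t))$ is a trigonometric
polynomial. Hence so is
\begin{equation}\label{eq:trig}
\hat{\bm x}_2(\mu(t))=\sum_{j=1}^nC_je^{\imath\omega_jt},\qquad t\in\R,
\end{equation}
where the $\omega_j$ are real and distinct, and $C_j$, $\omega_j$ depend on
$\mu(0)$.

\begin{ass}\label{a5}
For all $\mu(0)\in\mathbb K$, \eqref{eq:trig} holds with the same $n$ and with
every $C_j\ne0$.
\end{ass}

\subsection{Generic internal model design}
Choose a Hurwitz polynomial $\pi(s)=s^{2n}+\sum_{l=1}^{2n}m_ls^{l-1}$ and put
$m=\col(m_1,\dots,m_{2n})$. The internal model is
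\begin{equation}\label{eq:im}
\dot\eta=M\eta+N\hat x_2,\qquad
M\eta=\col(\eta_2,\dots,\eta_{2n},-m^{\top}\eta),\qquad N=\col(0,\dots,0,1).
\end{equation}
Let $\bm\eta^\star(\mu)$ be its only response to $\hat{\bm x}_2$ that is bounded on
$\R$. Like $\hat{\bm x}$, it is continuous in $\mu$. The controller of \cite{WGB}
uses a smooth mapping $\chi:\R^{2n}\to\R$ with
\begin{equation}\label{eq:chi}
\chi(\bm\eta^\star(\mu))=\hat{\bm x}_2(\mu),\qquad\mu\in\mathbb D.
\end{equation}
To construct one, set $\Theta(\eta)=[\eta_{i+j-1}]_{i,j=1}^n$ and
$\beta(\eta)=\col(\eta_{n+1},\dots,\eta_{2n})$.

\begin{lem}\label{lem:chi}
Under Assumptions~\ref{a1}, \ref{a2}, \ref{a4}, and~\ref{a5}, there is a smooth
function $\psi$ with compact support in $\{\det\Theta\ne0\}$ such that
\[
\chi(\eta)=m^{\top}\eta+\psi(\eta)\,\beta(\eta)^{\top}\Theta(\eta)^{-1}\beta(\eta)
\]
satisfies \eqref{eq:chi}. With the last term extended by zero, $\chi$ is smooth
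and globally Lipschitz.
\end{lem}

\begin{proof}
Put $s_j=\imath\omega_j$ and $\zeta_j=C_je^{s_jt}/\pi(s_j)$. Substitution in
\eqref{eq:im} shows that $\bm\eta^\star_l=\sum_j\zeta_js_j^{l-1}$. Let
$\Lambda=[s_j^{i-1}]_{i,j=1}^n$ be the Vandermonde matrix, $D=\diag(\zeta_j)$, and
$\nu=\col(s_j^n)$. At $\eta=\bm\eta^\star$ we have $\Theta=\Lambda D\Lambda^{\top}$
and $\beta=\Lambda D\nu$, with $\Lambda$ and $D$ invertible. Therefore
\[
m^{\top}\bm\eta^\star+\beta^{\top}\Theta^{-1}\beta
=m^{\top}\bm\eta^\star+\nu^{\top}D\nu=\sum_j\zeta_j\pi(s_j)=\hat{\bm x}_2 .
\]
Moreover, $|\det\Theta|=|\det\Lambda|^2\prod_j|\zeta_j|$ is positive and
independent of $t$. It is continuous in $\mu(0)\in\mathbb K$, and hence bounded
away from zero. Thus the closure of $\bm\eta^\star(\mathbb D)$ is a compact subset
of $\{\det\Theta\ne0\}$. Take $\psi=1$ on it.
\end{proof}

\begin{rem}[On Assumption~\ref{a5}]\label{rem:data}
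In \cite{WGB} the set $\mathbb V$ contains the origin. Since \eqref{eq:trig} is
constant when $v(0)=0$, Assumption~\ref{a5} with $n\ge2$ excludes that point, and
must be read as a restriction on the data. This is why we allow any compact
$\mathbb K$. One cannot in general admit all $v(0)\neq0$ at once, because $\chi$
may then fail to exist. Suppose that $\hat{\bm x}_2$ is linear in $v$ and contains
the frequency $\sigma$, which ranges over an interval. If \eqref{eq:chi} held for
all small $v\ne0$, differentiation at $v=0$ would show that the polynomial
$\sum_l\frac{\partial\chi}{\partial\eta_l}(0)s^{l-1}$ equals $\pi(s)$ at every
$s=\imath\sigma$. This is impossible, as its degree is less than $2n$.
\end{rem}

\subsection{Error dynamics}
From now on, $\chi$ is any smooth mapping satisfying \eqref{eq:chi}, with no
restriction on its growth. We use the coordinates of \cite{WGB},
\[
\bar x=b^{-1}(x-\bm x)-(\hat x-\hat{\bm x}),\qquad
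\bar\eta=\eta-\bm\eta^\star-b^{-1}Ne,
\]
and write $\bar x_c=\col(\bar x,\bar\eta)$, $\bar Z=\col(\bar z,\bar x_c)$, and
$\bar g=g(\bm z+\bar z,h+e,v,w)-g(\bm z,h,v,w)$. Subtracting the steady-state
equations gives $\dot e=b(\hat x_2-\hat{\bm x}_2)+b\bar x_2+\bar g_1$, and then
\[
\dot{\bar x}=A\bar x+b^{-1}(\lambda e+\bar g),\qquad
\dot{\bar\eta}=M\bar\eta-N\bar x_2+b^{-1}(MNe-N\bar g_1).
\]
Since $A$ and $M$ are Hurwitz, there are a block triangular Hurwitz matrix $M_c$
and a constant matrix $B\ne0$ such that
\begin{equation}\label{eq:error}
\dot{\bar x}_c=M_c\bar x_c+B\col(e,\bar g),\qquad
\dot e=b\bigl(\hat x_2-\chi(\eta)\bigr)+d.
\end{equation}
By \eqref{eq:chi}, the residual $d$ is
\begin{equation}\label{eq:d}
d=b\bigl[\chi(\bm\eta^\star+\bar\eta+b^{-1}Ne)-\chi(\bm\eta^\star)\bigr]
+b\bar x_2+\bar g_1 .
\end{equation}

\section{Main results}\label{sec:main}
We first recall the backstepping law. A smooth function
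$\alpha(e,\eta,\hat x_1,\dots,\hat x_i)$ with $i<r$ has derivative
$\dot\alpha=L\alpha+\frac{\partial\alpha}{\partial e}d$, whose measured part is
\[
L\alpha=b\frac{\partial\alpha}{\partial e}\bigl(\hat x_2-\chi(\eta)\bigr)
+\frac{\partial\alpha}{\partial\eta}(M\eta+N\hat x_2)
+\sum_{j=1}^{i}\frac{\partial\alpha}{\partial\hat x_j}(\hat x_{j+1}-\lambda_j\hat x_1).
\]
Given a gain $k$ and a smooth function $\rho$, put $\epsilon_1=e$ and
$\alpha_1=-k\rho(e)e+\chi(\eta)$. For $i=2,\dots,r$, define
\begin{equation}\label{eq:law}
\begin{gathered}
\epsilon_i=\hat x_i-\alpha_{i-1},\qquad p_i=\frac{\partial\alpha_{i-1}}{\partial e},\\
\alpha_i=-b_i\epsilon_{i-1}-\epsilon_i+\lambda_i\hat x_1+L\alpha_{i-1}
-\tfrac12p_i^2\epsilon_i,
\end{gathered}
\end{equation}
where $b_2=b$ and $b_i=1$ for $i>2$. Each $\alpha_i$ is a smooth function of
$(e,\eta,\hat x_1,\dots,\hat x_i)$. Let $\epsilon=\col(\epsilon_1,\dots,\epsilon_r)$.

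\begin{thm}[{\cite[Theorem~3.1]{WGB}}]\label{thm}
Let Assumptions~\ref{a1}--\ref{a5} hold, and let $\chi$ be the mapping of
Lemma~\ref{lem:chi} or any other smooth solution of \eqref{eq:chi}. There are a
positive smooth function $\rho_0$ and a continuous, positive definite, radially
unbounded function $U(\bar Z,\epsilon)$ with the following property. For every
smooth $\rho\ge\rho_0$ and every $k\ge k^*:=1/b$, the controller formed by
\eqref{eq:filter}, \eqref{eq:im}, and $u=\alpha_r$ solves Problem~\ref{prob}, and
\begin{equation}\label{eq:goal}
\dot U\le-\|\bar Z\|^2-\sum_{j=1}^r\epsilon_j^2\qquad\text{for all }\mu\in\mathbb D.
\end{equation}
\end{thm}

\begin{proof}
All bounds are uniform in $\mu\in\mathbb D$. The auxiliary functions chosen in
Steps~2 and~3 do not depend on $k$ or $\rho$.

\emph{Step 1: the backstepping errors.}
With $\epsilon_{r+1}=0$, equations \eqref{eq:filter}, \eqref{eq:error}, and
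\eqref{eq:law} give
\begin{equation}\label{eq:eps}
\begin{aligned}
\dot\epsilon_1&=-bk\rho(e)\epsilon_1+b\epsilon_2+d,\\
\dot\epsilon_i&=-b_i\epsilon_{i-1}-\epsilon_i+\epsilon_{i+1}
-\tfrac12p_i^2\epsilon_i-p_id,\qquad 2\le i\le r.
\end{aligned}
\end{equation}
The products $\epsilon_i\epsilon_{i+1}$ cancel in $\epsilon^{\top}\dot\epsilon$, so
\begin{align}
\tfrac{\mathrm d}{\mathrm dt}\|\epsilon\|^2
&=-2bk\rho e^2+2ed+\sum_{i=2}^r\bigl[d^2-2\epsilon_i^2-(p_i\epsilon_i+d)^2\bigr]\notag\\
&\le-\|\epsilon\|^2-2bk\rho e^2+2e^2+rd^2.\label{eq:s1}
\end{align}

\emph{Step 2: the filters.}
Let $P>0$ solve $PM_c+M_c^{\top}P=-2I$, and put
\[
W=\bar x_c^{\top}P\bar x_c,\qquad\tau=\|P\|,\qquad
\theta=\tau\|PB\|^2(e^2+\|\bar g\|^2).
\]
By \eqref{eq:error}, $\tau\dot W\le-\tau\|\bar x_c\|^2+\theta\le\theta-W$. Since
$\chi$ is Lipschitz on bounded sets and $\bm\eta^\star$ is bounded, \eqref{eq:d}
gives $\|\bar x_c\|^2+2e^2+rd^2\lesssim\max\{W,\theta\}$. Take the corresponding
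$\ell$ from \eqref{eq:major} and let $\varphi(s)=\int_0^{2s}\ell$. This function
is $C^1$, increasing, and convex, and $\varphi(s)\ge s\ell(s)$. Hence
\[
\|\bar x_c\|^2+2e^2+rd^2\le\varphi(W)+\varphi(\theta).
\]
A convex function lies above its tangent lines, so
\[
\tau\tfrac{\mathrm d}{\mathrm dt}\varphi(W)\le\varphi'(W)(\theta-W)
\le\varphi(\theta)-\varphi(W).
\]
When these two inequalities are added to \eqref{eq:s1}, $\varphi(W)$ cancels on
the right:
\begin{equation}\label{eq:s2}
\tfrac{\mathrm d}{\mathrm dt}\bigl[\|\epsilon\|^2+\tau\varphi(W)\bigr]
\le-\|\bar Z\|^2-\|\epsilon\|^2-2bk\rho e^2+q,\qquad
q:=\|\bar z\|^2+2\varphi(\theta).
\end{equation}

\emph{Step 3: the inverse dynamics.}
Adding $e^2$ to $\gamma$, we may assume $\gamma(e)\ge e^2$. Abbreviate
$a=\alpha_z(\|\bar z\|)$, $\gamma=\gamma(e)$, and $H=\max\{a,2\gamma\}$. Because $g$
and $\varphi$ are Lipschitz on bounded sets and $\varphi(0)=0$, we have
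$q\lesssim\|\bar z\|^2+e^2\lesssim H$. Thus $q\le\ell_1(H)H$ with $\ell_1$ as in
\eqref{eq:major}. Set $\kappa=2\ell_1\circ\alpha_z\circ\underline\alpha_z^{-1}$, so
that $\kappa(V)\ge2\ell_1(a)$, and define
\begin{equation}\label{eq:U}
U=\|\epsilon\|^2+\tau\varphi(W)+\int_0^{V(\bar z)}\kappa(s)\,ds .
\end{equation}
This function is continuous, positive definite, and radially unbounded. Since
$\gamma(0)=\gamma'(0)=0$, the ratio $\gamma(e)/e^2$ is bounded on bounded sets.
We can therefore choose a positive smooth $\rho_0$ with
\begin{equation}\label{eq:gain}
2\rho_0(e)e^2\ge
\bigl[2\ell_1(2\gamma)+\kappa\circ\overline\alpha_z\circ\alpha_z^{-1}(2\gamma)\bigr]\gamma .
\end{equation}
If $a\ge2\gamma$, then $q+\kappa(V)(\gamma-a)\le\ell_1(a)a-\kappa(V)a/2\le0$. If
$a<2\gamma$, then $q\le2\ell_1(2\gamma)\gamma$ and
$V\le\overline\alpha_z\circ\alpha_z^{-1}(2\gamma)$, so
$q+\kappa(V)(\gamma-a)\le2\rho_0e^2$. In both cases, \eqref{eq:s2} and
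$\dot V\le\gamma-a$ yield
\begin{equation}\label{eq:s3}
\dot U\le-\|\bar Z\|^2-\|\epsilon\|^2-2(bk\rho-\rho_0)e^2,
\end{equation}
which proves \eqref{eq:goal}.

\emph{Step 4: regulation.}
By \eqref{eq:goal}, $\bar Z$ and $\epsilon$ are bounded on the maximal interval of
existence. So are $z$, $\eta$, and $\hat x_1=\hat{\bm x}_1+b^{-1}e-\bar x_1$. The
same follows for $\hat x_i=\epsilon_i+\alpha_{i-1}$, $i=2,\dots,r$, in turn, and
then for $x=\bm x+b(\bar x+\hat x-\hat{\bm x})$. The solution is therefore defined
and bounded on $[0,\infty)$, and $\dot e$ is bounded. Integrating
\eqref{eq:goal} gives $\int_0^\infty e^2\,dt<\infty$, so $e(t)\to0$ by Barbalat's
lemma.
\end{proof}

\begin{rem}\label{rem:compare}
For $r=2$, \eqref{eq:law} is exactly the law (3.1) of \cite{WGB}, because
$\hat x_2-\chi(\eta)=\epsilon_2-k\rho(e)e$. For $i\ge3$, that paper expresses
$\alpha_{i-1}$ through $(\epsilon_1,\dots,\epsilon_{i-1},\eta,\hat x_1)$ and uses
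$\dot\epsilon_2,\dots,\dot\epsilon_{i-1}$ in $\alpha_i$. These derivatives contain
the unmeasured $d$, so we have written the recursion in measured variables. If
they are treated as available, as in the computation of \cite{WGB}, the closed
loop is again \eqref{eq:eps}, with
$p_i=\partial\alpha_{i-1}/\partial\epsilon_1$. Steps~1--3 use no property of the
$p_i$, so \eqref{eq:goal} holds under that reading too. The squares on the
$\epsilon_j$ in \eqref{eq:goal} are missing from the printed statement in
\cite{WGB}, but appear in its proof.
\end{rem}

The dynamic-gain corollary of \cite{WGB} follows from the same inequality.

\begin{cor}
Under the hypotheses of Theorem~\ref{thm}, let $\rho\ge\rho_0$ be smooth. Replace
$k$ by a state $\hat k$ with $\dot{\hat k}=\rho(e)e^2$, and add
$\rho(e)e^2\,\partial\alpha/\partial\hat k$ to $L\alpha$. The resulting controller
solves Problem~\ref{prob}.
\end{cor}

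\begin{proof}
Equations \eqref{eq:eps}, and hence \eqref{eq:s3}, hold with $\hat k$ in place of
$k$. Since $\rho_0\le bk^*\rho$, the derivative of $U+b(\hat k-k^*)^2$ is at most
$-\|\bar Z\|^2-\|\epsilon\|^2$. Thus $\hat k$ is bounded, and Step~4 applies.
\end{proof}

\section{Application to Duffing's system}\label{sec:duffing}
For the globally Lipschitz mapping of Lemma~\ref{lem:chi}, the function $\ell$ in
Step~2 can be taken constant. The first two terms of \eqref{eq:U} are then
quadratic. To illustrate this, take
\[
\ddot y=-c_1y-c_2y^3-c_3\dot y+u+v_2,\qquad
\dot v_1=\sigma v_2,\quad\dot v_2=-\sigma v_1,\qquad e=y-v_1,
\]
with the values $(c_1,c_2,c_3)=(1.5,-2,0.5)$ and $\sigma\in[0.1,1]$ used in
\cite{WGB}. Let $R=\|v(0)\|$ range over a compact subset of $(0,\infty)$. In the
coordinates $x=\col(y,\dot y+c_3y)$, this is \eqref{eq:plant} with $r=2$, $b=1$,
no $z$-subsystem, and $g=\col(-c_3y,\,v_2-c_1y-c_2y^3)$. Its steady-state input is
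\[
\bm u=(c_1-\sigma^2)v_1+c_2v_1^3+(c_3\sigma-1)v_2 .
\]
Write $v=R\col(\cos\vartheta,-\sin\vartheta)$ with $\dot\vartheta=\sigma$. The
coefficients of $\sin\vartheta$ and $\cos3\vartheta$ in $\bm u$ are
$(1-c_3\sigma)R$ and $c_2R^3/4$, and neither vanishes. The transfer function
$(s+\lambda_1)/(s^2+\lambda_1s+\lambda_2)$ from $u$ to $\hat x_2$ has no imaginary
zero, so Assumption~\ref{a5} holds with $n=4$.

Take $\chi$ from Lemma~\ref{lem:chi} and $\varphi$ linear. Since $g$ is cubic in
$y$, we have $q=2\varphi(\theta)\le c(1+e^4)e^2$ for some constant $c$. Choose
$\rho(e)=1+e^4$ and $k\ge c/2$. By \eqref{eq:s2}, the positive definite quadratic
form $U=\|\epsilon\|^2+\tau\varphi(W)$ satisfies
$\dot U\le-\|\bar x_c\|^2-\|\epsilon\|^2$. The tracking error therefore decays
exponentially from every initial state of the plant and controller.

\section{Conclusion}\label{sec:end}
Under Assumptions~\ref{a1}--\ref{a5}, the nonadaptive regulation theorem of
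\cite{WGB} reduces to a Schur complement identity and three elementary estimates,
one for each term of \eqref{eq:U}. The relative degree enters these estimates only
through constants, and \eqref{eq:gain} is the only condition to be met in choosing
$\rho_0$.

\begin{thebibliography}{99}\small
\bibitem{CH} Z.~Chen and J.~Huang, \emph{Stabilization and Regulation of Nonlinear
Systems: A Robust and Adaptive Approach}, Springer, 2015.
\bibitem{FW} B.~A. Francis and W.~M. Wonham, \emph{The internal model principle of
control theory}, Automatica, 12 (1976), pp.~457--465.
\bibitem{Huang} J.~Huang, \emph{Nonlinear Output Regulation: Theory and
Applications}, SIAM, 2004.
\bibitem{IB} A.~Isidori and C.~I. Byrnes, \emph{Output regulation of nonlinear
systems}, IEEE Trans. Automat. Control, 35 (1990), pp.~131--140.
\bibitem{IMP} A.~Isidori, L.~Marconi, and L.~Praly, \emph{Robust design of
nonlinear internal models without adaptation}, Automatica, 48 (2012),
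pp.~2409--2419.
\bibitem{JMHH} Z.-P. Jiang, I.~Mareels, D.~J. Hill, and J.~Huang, \emph{A unifying
framework for global regulation via nonlinear output feedback: From ISS to iISS},
IEEE Trans. Automat. Control, 49 (2004), pp.~549--562.
\bibitem{KKK} M.~Krsti\'c, I.~Kanellakopoulos, and P.~V. Kokotovi\'c,
\emph{Nonlinear and Adaptive Control Design}, Wiley, 1995.
\bibitem{LCH} L.~Liu, Z.~Chen, and J.~Huang, \emph{Parameter convergence and
minimal internal model with an adaptive output regulation problem}, Automatica,
45 (2009), pp.~1306--1311.
\bibitem{Lu} M.~Lu, M.~Guay, T.~Harry, S.~Wang, and J.~Cooper, \emph{Nonadaptive
output regulation of second-order nonlinear uncertain systems},
arXiv:2505.21838, 2025.
\bibitem{MP} L.~Marconi and L.~Praly, \emph{Uniform practical nonlinear output
regulation}, IEEE Trans. Automat. Control, 53 (2008), pp.~1184--1202.
\bibitem{MPI} L.~Marconi, L.~Praly, and A.~Isidori, \emph{Output stabilization via
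nonlinear Luenberger observers}, SIAM J. Control Optim., 45 (2007),
pp.~2277--2298.
\bibitem{PW} L.~Praly and Y.~Wang, \emph{Stabilization in spite of matched
unmodeled dynamics and an equivalent definition of input-to-state stability},
Math. Control Signals Systems, 9 (1996), pp.~1--33.
\bibitem{SIM} A.~Serrani, A.~Isidori, and L.~Marconi, \emph{Semiglobal nonlinear
output regulation with adaptive internal model}, IEEE Trans. Automat. Control,
46 (2001), pp.~1178--1194.
\bibitem{ST} E.~D. Sontag and A.~Teel, \emph{Changing supply functions in
input/state stable systems}, IEEE Trans. Automat. Control, 40 (1995),
pp.~1476--1478.
\bibitem{WGB24} S.~Wang, M.~Guay, and R.~D. Braatz, \emph{Nonparametric
steady-state learning for nonlinear output feedback regulation},
arXiv:2402.16170, 2024.
\bibitem{WGB} S.~Wang, M.~Guay, and R.~D. Braatz, \emph{Nonadaptive learning in
robust nonlinear output regulation}, arXiv:2608.17262, 2026.
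\bibitem{WGCB} S.~Wang, M.~Guay, Z.~Chen, and R.~D. Braatz, \emph{A nonparametric
learning framework for nonlinear robust output regulation},
arXiv:2309.14645, 2023.
\end{thebibliography}
\end{document}
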